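# Affective interdependence and randomization: a threshold at one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** When affection is non-explosive, pure Nash equilibria of a game induced by purely affective interaction are Pareto optimal. We determine how far this extends to mixed strategies with compact support. The *intensity* of affection is the largest total marginal weight, in absolute value, that an individual puts on the utilities of others. With $n$ individuals, every mixed equilibrium is Pareto optimal if the intensity is at most $1/2+c/\sqrt n$, and optimality can fail at any intensity bound $\gamma$ with $1/2+C\sqrt{(\log n)/n}\le\gamma<1$. The failure is asymptotically the worst possible. Pure equilibria give everyone her highest utility, while a mixed equilibrium costs everyone a fraction $\gamma-o(1)$ of her range of utilities. With two individuals, whenever the induced game exists, non-explosive affection alone makes every finitely supported equilibrium optimal. With three, it does not.

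**Key words**: purely affective interaction, mixed strategies, Pareto optimality, subcube partitions.

## 1 Introduction

An interaction is *purely affective* if each individual cares only about what she does and about how well off the others are. Its pure equilibria are, under weak assumptions, Pareto optimal. Here, we ask whether optimality survives when individuals can randomize.

Ray and Vohra (2020) proved optimality for "games of love and hate," in which the system of interdependent utilities and its subsystems are bounded and uniquely solvable. Heifetz, Minelli and Polemarchakis (2023), henceforth HMP, proved it under a condition on derivatives, *non-explosive mutual affection*, and they discussed stronger conditions: a spectral radius below one, and a dominant diagonal. These theorems concern pure strategies. Vásquez and Weretka (2020) studied interdependent realized utilities when the actions of others also matter directly. Rudov, Sandomirskiy and Yariv (2026) showed that, in generic games, an equilibrium at which enough individuals randomize can be Pareto improved. But the games induced by purely affective interaction are special. Under the conditions below, all their pure equilibria yield the same utilities, and it is not evident that any other equilibrium outcome exists. We know of no earlier result that determines when one does.

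The answer depends on the *intensity* of affection, the largest sum of the absolute marginal weights that an individual puts on others. Intensity below one implies each of the conditions of HMP just mentioned. We show that it does not imply the optimality of mixed equilibria, and that the critical intensity $\gamma_n$ for $n$ individuals satisfies

$$\frac12+\frac{c}{\sqrt n}\;\le\;\gamma_n\;\le\;\frac12+C\sqrt{\frac{\log n}{n}}$$

for absolute constants $c,C>0$. In a large society, as the intensity $\gamma$ crosses one half, the loss that an equilibrium can inflict on everyone at once jumps from zero to a fraction $\gamma$ of the range of utilities.

The reason for one half is simple. Given her action, an individual's utility varies by at most $\gamma$ times the largest variation in anyone's utility. If she randomizes, her actions have a common expected utility, so her total variation is at most $2\gamma$ times the largest. For $\gamma<1/2$, nothing can vary. Slightly above one half, utilities can vary only if each individual is rarely very happy or very unhappy, and yet large changes in her utility are always accounted for by someone else who moves from one extreme to the other.

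We obtain this pattern from a partition of the set of action profiles into subcubes in which each coordinate is rarely fixed. The best rate comes from a construction of Benjamini, Schramm and Wilson (2005), who studied Boolean functions that can be evaluated while reading each bit with small probability. We then prove that no interaction, whatever its action sets, improves on this rate by more than a factor of order $\sqrt{\log n}$.

## 2 Purely affective interaction with mixed strategies

Individuals are $i\in I=\{1,\dots,n\}$, with $n\ge2$. Individual $i$ chooses $x_i\in X_i$ and has utility $V_i(x_i,u_{-i})$, where $u\in\mathbb R^n$ is the profile of utility levels. We write $X=\prod_iX_i$ and $V_x(u)=(V_i(x_i,u_{-i}))_{i\in I}$, and $J_x(u)$ for the Jacobian of $V_x$. The norm $\|\cdot\|$ is the maximum norm, and logarithms are natural.

A pair $(x,u)$ is *consistent* if $V_x(u)=u$. It is a *parametric equilibrium* if, in addition, each $x_i$ maximizes $V_i(\cdot,u_{-i})$. A vector $v$ is *Pareto optimal* if no consistent $(x,u)$ has $u\ge v$ and $u\ne v$.

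**Assumption 1.** Each $X_i$ is an open subset of a Euclidean space, and each $V_i$ is of class $C^2$.

Finite action sets are covered: replace the actions by disjoint open intervals on which utility does not depend on $x_i$.

**Assumption 2** (non-explosive affection). All principal minors of $\mathrm{Id}-J_x(u)$ are positive, for all $x$ and $u$.

**Optimality Theorem** [HMP, Theorem 1]. *Under Assumptions 1 and 2, the utility levels at a parametric equilibrium are Pareto optimal.*

Assumption 1 is maintained throughout. The interaction has *intensity at most* $\gamma$ if

$$\sum_{j\ne i}\left|\frac{\partial V_i(x_i,u_{-i})}{\partial u_j}\right|\le\gamma\qquad\text{for all } i,\ x_i,\ u .$$

Equivalently, each $V_i(x_i,\cdot)$ is $\gamma$-Lipschitz. If $\gamma<1$, then $\mathrm{Id}-J_x(u)$ has a dominant diagonal and Assumption 2 holds. Moreover, $V_x$ is a contraction. Its fixed point $U(x)$ is continuous in $x$ and defines the *induced game*, which satisfies

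$$x_i=y_i\quad\Longrightarrow\quad |U_i(x)-U_i(y)|\le\gamma\,\|U_{-i}(x)-U_{-i}(y)\| .\tag{1}$$

A *mixed strategy* is a probability measure $\sigma_i$ with compact support $S_i\subset X_i$. Let $S=\prod_iS_i$, let $Y$ have independent coordinates with laws $\sigma_i$, and let $v=\mathbb E\,U(Y)$. The profile $\sigma$ is a *mixed equilibrium* if $\mathbb E\,U_i(a,Y_{-i})\le v_i$ for all $i$ and $a\in X_i$. By continuity, it then satisfies

$$\mathbb E\,U_i(a,Y_{-i})=v_i\qquad\text{for all }a\in S_i.\tag{2}$$

This is the usual mixed extension of the induced game, so affection responds to realized utilities. The equilibrium is *Pareto optimal* if $v$ is; as in HMP, the comparison is with consistent profiles, and not with lotteries over them. It is *riskless* if $U=v$ throughout $S$.

**Lemma 1.** *Suppose that the intensity is at most $\gamma<1$. Alternatively, suppose that $n=2$, Assumption 2 holds, and every $x$ has a consistent profile $U(x)$. If $u=U(x)$ and $a\in X_i$, then*

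$$U_i(a,x_{-i})-u_i\qquad\text{and}\qquad V_i(a,u_{-i})-u_i$$

*have the same sign. Consequently, a riskless equilibrium is Pareto optimal.*

*Proof.* In the first case, let $\delta=U(a,x_{-i})-u$. By (1), $|\delta_j|\le\gamma\|\delta\|$ for $j\ne i$, so $\|\delta\|=|\delta_i|$. The number $V_i(a,u_{-i})-u_i$ differs from $\delta_i$ by at most $\gamma|\delta_i|$, and therefore has the same sign.

In the second case, Assumption 2 makes

$$\psi_{a,b}(t)=t-V_1(a,V_2(b,t))$$

strictly increasing, and its zero is $U_1(a,b)$. Since $\psi_{a,x_2}(u_1)=u_1-V_1(a,u_2)$, the claim follows for $i=1$. The case $i=2$ is symmetric.

At a riskless equilibrium, an action with $V_i(a,v_{-i})>v_i$ would thus be a profitable deviation at every $x\in S$. Hence $(x,v)$ is a parametric equilibrium for each $x\in S$, and the Optimality Theorem applies. ∎

The main results are the following.

**Theorem 1.** *There is a constant $C$ with the following property. Let $\varepsilon_n=C\sqrt{(\log n)/n}$, and suppose that $\frac12+\varepsilon_n\le\gamma<1$. There is a smooth purely affective interaction among $n$ individuals, with $X_i=\mathbb R$, utilities in $[0,1]$, and intensity at most $\gamma$, such that*

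*(i) a pure Nash equilibrium exists, and every pure Nash equilibrium gives every individual utility $1$;*

*(ii) some mixed equilibrium gives every individual expected utility at most $1-\gamma+\varepsilon_n$.*

**Theorem 2.** *If a purely affective interaction among $n$ individuals has intensity at most $\frac12+10^{-7}/\sqrt n$, then every mixed equilibrium is riskless and Pareto optimal.*

Let $\gamma_n$ be the supremum of those $\gamma<1$ for which all mixed equilibria of all $n$-person interactions of intensity at most $\gamma$ are Pareto optimal.

**Corollary 1.** $\ 10^{-7}n^{-1/2}\le\gamma_n-\frac12\le C\,n^{-1/2}\sqrt{\log n}$.

The size of the loss in Theorem 1 is asymptotically sharp as well. If utilities lie in $[0,1]$, then (1) implies, at any mixed equilibrium and for any $x\in X$,

$$v_i\ge\mathbb E\,U_i(x_i,Y_{-i})\ge U_i(x)-\gamma .$$

### Inefficiency above one half

We first turn a table of payoffs into an interaction. The argument is the extension formula of McShane (1934), modified to allow smoothing.

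**Lemma 2.** *Let $0\le g<\gamma<1$, and let $T:\{0,1\}^n\to[0,1]^n$ satisfy*

$$x_j=y_j\quad\Longrightarrow\quad|T_j(x)-T_j(y)|\le g\,\|T_{-j}(x)-T_{-j}(y)\|.\tag{3}$$

*There is a smooth interaction with $X_j=\mathbb R$, utilities in $[0,1]$, and intensity at most $\gamma$, whose induced game equals $T$ on $\{0,1\}^n$. For every action of an individual, one of the actions $0$ and $1$ is at least as good for her against all actions of the others.*

*Proof.* For $a\in\{0,1\}$, $z\in\mathbb R^{n-1}$ and $r>0$, put

$$\varphi_{j,a}(z)=\min\Big\{1,\ \min_{x:\,x_j=a}\big[T_j(x)+\gamma\max\{0,\|z-T_{-j}(x)\|-r\}\big]\Big\}.$$

This function is $\gamma$-Lipschitz, with values in $[0,1]$. Choose $r$ so small that $\gamma(d-2r)\ge gd$ for each of the finitely many positive distances $d=\|T_{-j}(x)-T_{-j}(y)\|$. By (3), if $y_j=a$, then $\varphi_{j,a}=T_j(y)$ on the ball of radius $r$ around $T_{-j}(y)$.

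Convolve $\varphi_{j,a}$ with a smooth probability density supported in the ball of radius $r$ around the origin. The result, $\tilde\varphi_{j,a}$, is smooth and $\gamma$-Lipschitz, takes values in $[0,1]$, and equals $T_j(y)$ at $T_{-j}(y)$ whenever $y_j=a$.

Let $\beta:\mathbb R\to[0,1]$ be smooth, with $\beta(0)=1$ and support in $(-\frac12,\frac12)$. Define

$$V_j(t,z)=\beta(t)\,\tilde\varphi_{j,0}(z)+\beta(t-1)\,\tilde\varphi_{j,1}(z).$$

At most one term is non-zero, so the intensity is at most $\gamma$. For $x\in\{0,1\}^n$, the vector $T(x)$ is a fixed point of $V_x$, and hence equals $U(x)$. For each $t$ there is $a\in\{0,1\}$ with $V_j(t,\cdot)\le V_j(a,\cdot)$, and Lemma 1 gives $U_j(t,\cdot)\le U_j(a,\cdot)$. ∎

A *subcube* of $\{0,1\}^n$ is obtained by fixing some coordinates and leaving the others free. Given a partition of $\{0,1\}^n$ into subcubes, called *cells*, let $A(x)$ be the set of coordinates fixed by the cell of $x$. Two properties will be used.

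**(P1)** Whether $j\in A(x)$ does not depend on $x_j$. Indeed, if $j$ is free, a change in $x_j$ does not change the cell.

**(P2)** If $x$ and $y$ lie in different cells, some $k\in A(x)\cap A(y)$ has $x_k\ne y_k$. Otherwise the two cells would intersect.

Let $p_j$ be the probability that $j\in A(x)$ when $x$ is uniformly distributed. The *revealment* of the partition is $\max_jp_j$.

**Proposition 1.** *Suppose that a subcube partition has revealment at most $p<1/2$ and has the point $\mathbf 1=(1,\dots,1)$ as a cell. Let*

$$\frac1{2(1-p)}\le g<\gamma<1 .$$

*There is a smooth interaction with $X_j=\mathbb R$, utilities in $[0,1]$, and intensity at most $\gamma$, in which $U(\mathbf 1)=\mathbf 1$ and fair coin tosses between $0$ and $1$ form an equilibrium with expected utilities $1-g+gp_j$.*

*Proof.* Put $c_j=1-g+p_j/(1-p_j)$. The lower bound on $g$ gives $c_j\le g$. Define $T_j(x)$ by the table

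| | $j\in A(x)$ | $j\notin A(x)$ |
|---|---|---|
| $x_j=1$ | $1$ | $1-g$ |
| $x_j=0$ | $0$ | $c_j$ |

Suppose that $x_j=y_j$ and $T_j(x)\ne T_j(y)$. The difference is at most $g$ in absolute value, and $x$ and $y$ lie in different cells. By (P2), some $k\in A(x)\cap A(y)$ has $x_k\ne y_k$. Then $k\ne j$ and $|T_k(x)-T_k(y)|=1$. So (3) holds, and Lemma 2 applies. Since $A(\mathbf 1)=I$, we have $U(\mathbf 1)=\mathbf 1$.

When the others toss fair coins, (P1) shows that $j\in A(x)$ with probability $p_j$ under either of her two actions. Her expected utilities from $1$ and from $0$ are

$$p_j+(1-p_j)(1-g)\qquad\text{and}\qquad(1-p_j)c_j .$$

Both equal $1-g+gp_j$. By Lemma 2, no other action does better. ∎

It remains to find partitions of small revealment. An elementary recursion, given in Example 2, has revealment tending to zero and already locates the threshold at one half. For the rate in Theorem 1, we use the following result.

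Let $H=2^d$, with $d\ge1$, and let $dH\le W<2dH$. Give each vertex $(h,t)\in\mathbb Z_H\times\mathbb Z_W$ a *routing bit* $b_{h,t}$, and draw an arrow from $(h,t)$ to $(2h+b_{h,t},\,t+1)$. The vertices with second coordinate $t$ form *slice* $t$. The *exploration from* $t$ starts at every vertex of slice $t$ and follows the arrows for $W$ steps, reading the routing bits that it needs.

**Benjamini–Schramm–Wilson Lemma** [Benjamini, Schramm and Wilson (2005), Lemma 4]. *If the routing bits and the starting slice are independent and uniform, each routing bit is read with probability $O(W^{-1}\log H+H^{-1})$.*

For our choice of $W$, the bound is $O(1/H)$. The exploration needs an external random seed, its starting slice, and so it does not by itself define a partition. We take two copies and let each supply the seed of the other.

**Proposition 2.** *There is a constant $C_0$ such that, for every $n\ge2$, some subcube partition of $\{0,1\}^n$ has $\mathbf 1$ as a cell and has revealment at most $C_0\sqrt{(\log n)/n}$.*

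*Proof.* For $n<32$, use the partition into points and take $C_0$ large. Otherwise, let $d$ be the largest integer with $8d\,4^d\le n$, let $H=2^d$, and let $W=2^m$ be the power of two in $[dH,2dH)$. By maximality, $1/H=O(\sqrt{(\log n)/n})$.

A *block* $b$ consists of the $HW$ routing bits and one further bit, a *tag*, at each vertex of slices $0,\dots,m-1$. The arrows form at least one directed cycle, and every cycle meets every slice. In each tagged slice, select the vertex with the smallest $h\in\{0,\dots,H-1\}$ among those that lie on a cycle. The tags of the $m$ selected vertices are the binary digits of a number $\tau(b)\in\mathbb Z_W$. If $b$ is uniform, so is $\tau(b)$, because the selection depends only on routing bits.

Let $R(b,t)$ consist of the positions of the routing bits read by the exploration from $t$, together with the positions of the $m$ selected tags. Every vertex on a cycle is reached from slice $t$ in fewer than $W$ steps. The cycles are therefore exactly the cycles formed by the explored arrows. It follows that

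$$b'=b\text{ on }R(b,t)\quad\Longrightarrow\quad R(b',t)=R(b,t)\ \text{ and }\ \tau(b')=\tau(b).\tag{4}$$

A tag belongs to $R(b,t)$ only if the routing bit of its vertex does. So, for independent uniform $b$ and $t$, every position belongs to $R(b,t)$ with probability $O(1/H)$.

Two blocks use at most $4HW\le n$ coordinates. Read two disjoint blocks $b^1,b^2$ from $x$, ignore any remaining coordinates, and put

$$A(x)=R\big(b^1,\tau(b^2)\big)\ \sqcup\ R\big(b^2,\tau(b^1)\big).$$

Suppose that $y=x$ on $A(x)$. By (4), both values of $\tau$ are the same at $y$ as at $x$. By (4) again, $A(y)=A(x)$. Hence the subcubes $\{y:y=x\text{ on }A(x)\}$ form a partition. The seed of each block is uniform and independent of that block, so the revealment $p$ of this partition is $O(1/H)$.

The cell of $\mathbf 1$ fixes at least one coordinate, and so it has probability at most $p$. Splitting this cell into points makes $\mathbf 1$ a cell and leaves the revealment at most $2p$. ∎

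*Proof of Theorem 1.* Take $C=2C_0$, $p=\varepsilon_n/2$, and $g=\gamma-p$. Then $p<1/4$ and $g\ge\frac12+p\ge\frac1{2(1-p)}$. Propositions 1 and 2 give a mixed equilibrium with expected utilities at most $1-g+p=1-\gamma+\varepsilon_n$.

The profile $\mathbf 1$ gives everyone the highest possible utility. It is therefore a Nash equilibrium, and no other consistent vector of utilities is Pareto optimal. By Lemma 1, every pure equilibrium yields this vector. ∎

**Remark.** The inefficiency is not a knife-edge phenomenon. Since $p_j>0$, the payoff $T_j(x)$ determines $x_j$. Thus (3), with a constant slightly above $g$, is strict for $x\ne y$. Lemma 2 then covers every table near $T$, after a common affine rescaling into $[0,1]$. Adding small multiples of $(2x_j-1)(2x_k-1)$ to $T_j$, for $k\ne j$, preserves the equilibrium and moves freely the off-diagonal entries of the Jacobian of the indifference conditions. That Jacobian can therefore be made non-singular. By the implicit function theorem, an inefficient equilibrium then persists on an open set of tables.

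### Optimality up to one half, and slightly beyond

Benjamini, Schramm and Wilson bound revealment from below by observing that two independent runs of an algorithm must often read a common bit. We use an overlap of the same kind, between the sets of individuals whose utilities are extreme at two profiles. The difficulty is that (1) and (2) yield an overlap only when the profiles share an action. That action may be very unlikely, and conditioning on it may change the distribution of all utilities. The next lemma, a standard exponential-moment estimate, limits how often this happens.

For a measurable set $B$ of pairs $(i,a)$ with $a\in S_i$, and an event $\Omega\subset S$, write

$$\mu(B)=\sum_i\sigma_i\{a:(i,a)\in B\},\qquad\pi_\Omega(i,a)=\Pr\big[(a,Y_{-i})\in\Omega\big].$$

**Lemma 3.** *If $\Pr[Y\in\Omega]=q$, then*

$$\int_{\{\pi_\Omega>4q\}}\pi_\Omega\,d\mu\le2q\log(1/q),$$

*where the right side is zero for $q=0$. In particular, if $q\le1/200$, then $\mu\{\pi_\Omega\ge1/4\}<1/4$.*

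*Proof.* If $q=0$, then $\pi_\Omega=0$ almost everywhere. Otherwise, let $B=\{\pi_\Omega>4q\}$, and let $L$ be the number of $i$ with $(i,Y_i)\in B$. Then

$$\ell:=\mathbb E[L\mid Y\in\Omega]=\frac1q\int_B\pi_\Omega\,d\mu\ge4\mu(B).$$

By Jensen's inequality and independence,

$$q\,e^{\ell}\le\mathbb E\,e^{L}\le e^{(e-1)\mu(B)}\le e^{\ell/2}.$$

So $\ell\le2\log(1/q)$, which is the first claim. For $q\le1/200$, it gives $\mu\{\pi_\Omega\ge1/4\}\le8q\log(1/q)\le8\log(200)/200<1/4$. ∎

*Proof of Theorem 2.* Put

$$\eta=\frac{2\cdot10^{-7}}{\sqrt n},\qquad\gamma=\frac{1+\eta}2,\qquad p=\frac{10^{-4}}{\sqrt n}.$$

Assume that some equilibrium is not riskless, and define on $S$

$$w(x)=\frac{U(x)-v}{\max_{y\in S}\|U(y)-v\|}.$$

Then $\max_S\|w\|=1$, the function $w$ satisfies (1), and $\mathbb E\,w_i(a,Y_{-i})=0$ for all $a\in S_i$.

Let $t_0=0$ and $t_{r+1}=4(\eta+t_r)$. Thus $t_4=340\eta$ and $\eta+t_4\le p$. For $0\le r\le4$, let

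$$K_r(x)=\{k:|w_k(x)|\ge1-t_r\}.$$

These sets of individuals with extreme utilities increase with $r$.

*Step 1: each individual is rarely extreme.* We claim that

$$\Pr\big[k\in K_4(a,Y_{-k})\big]\le p\qquad\text{for all }k\text{ and }a\in S_k.\tag{5}$$

By (1), any two values of $w_k(a,\cdot)$ differ by at most $1+\eta$. If no value has modulus at least $1-t_4$, there is nothing to prove. Otherwise, by symmetry, suppose that some value is at least $1-t_4$. All values are then at least $-(\eta+t_4)$, which exceeds $-(1-t_4)$. The variable $w_k(a,Y_{-k})+\eta+t_4$ is non-negative, has mean $\eta+t_4$, and is at least $1+\eta$ on the event in (5). Markov's inequality gives the claim.

*Step 2: extreme sets overlap.* Let $i\in K_r(x)$, with $r\le3$, and let $Z=(x_i,Y_{-i})$. We claim that

$$\Pr\big[\text{some }k\ne i\text{ belongs to }K_{r+1}(x)\cap K_{r+1}(Z)\big]\ge\tfrac12.\tag{6}$$

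Put $D=2-\|w_{-i}(x)-w_{-i}(Z)\|\ge0$. Since $\mathbb E\,w_i(Z)=0$,

$$1-t_r\le|w_i(x)|\le\mathbb E\,|w_i(x)-w_i(Z)|\le\gamma\,(2-\mathbb ED).$$

Hence $\mathbb ED\le(\eta+t_r)/\gamma\le t_{r+1}/2$, and $D\le t_{r+1}$ with probability at least one half. In that event, some $k\ne i$ has $|w_k(x)|+|w_k(Z)|\ge2-t_{r+1}$. Each term is at most one, so each is at least $1-t_{r+1}$.

*Step 3: someone is extreme with probability bounded away from zero.* Let

$$G=\{x\in S:|K_4(x)|\le1/(32p)\}.$$

By (5) and Markov's inequality, $\Pr[Y\notin G]\le32np^2<1/200$. By Lemma 3, the set $B_0=\{\pi_{S\setminus G}\ge1/4\}$ has $\mu(B_0)<1/4$. Define

$$\Omega_{k,r}=\{x\in G:k\in K_r(x)\},\qquad q_{k,r}=\Pr[Y\in\Omega_{k,r}],\qquad N_r=\sum_kq_{k,r}.$$

By (5), $q_{k,r}\le p$. We claim that

$$N_2>1/200.\tag{7}$$

Let $B_1$ be the compact set of pairs $(j,x_j)$ with $x\in S$ and $j\in K_1(x)$. Some $x$ has $K_0(x)\ne\emptyset$. Applied to this $x$, (6) shows that, with probability at least one half, $(j,Y_j)\in B_1$ for some $j$. Hence $\mu(B_1)\ge1/2$.

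Let $\Omega=\bigcup_k\Omega_{k,2}$ and $(j,a)\in B_1\setminus B_0$. By (6), $K_2(a,Y_{-j})$ is non-empty with probability at least one half. Also, $(a,Y_{-j})\notin G$ with probability less than one quarter. So $\pi_\Omega(j,a)\ge1/4$. Since $\mu(B_1\setminus B_0)>1/4$, Lemma 3 forces $\Pr[Y\in\Omega]>1/200$, which proves (7).

*Step 4: the number of extreme individuals grows rapidly with $r$.* We claim that

$$N_r\le p\,(16N_{r+1}\log n+17)\qquad\text{for }r=2,3.\tag{8}$$

Let $B_r$ be the set of pairs $(i,a)$ with $\pi_{\Omega_{i,r}}(i,a)>0$. By (5), $N_r\le p\,\mu(B_r)$. Abbreviate $\pi_k=\pi_{\Omega_{k,r+1}}$ and $q_k=q_{k,r+1}$.

For $(i,a)\in B_r\setminus B_0$, choose $x\in\Omega_{i,r}$ with $x_i=a$. By (6) and the definition of $B_0$,

$$\sum_{k\in K_{r+1}(x)}\pi_k(i,a)\ge\tfrac14 .$$

Since $x\in G$, this sum has at most $1/(32p)$ terms. The terms with $\pi_k(i,a)\le4q_k$ are each at most $4p$, so together they contribute at most $1/8$. Therefore

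$$\sum_{k\in I}\pi_k\,1_{\{\pi_k>4q_k\}}\ge\tfrac18\qquad\text{on }B_r\setminus B_0 .$$

Integrate this inequality and apply Lemma 3 for each $k$. Using $q\log(1/q)\le q\log n+1/n$, we obtain

$$\tfrac18\big(\mu(B_r)-\tfrac14\big)\le2\sum_kq_k\log(1/q_k)\le2\,(N_{r+1}\log n+1).$$

This proves (8).

*Step 5: conclusion.* We have $N_4\le np$. Apply (8) twice, and use $(\log n)^2\le3\sqrt n$ and $\log n\le n$:

$$N_2\le256\,np^3(\log n)^2+272\,p^2\log n+17p\le768\cdot10^{-12}+272\cdot10^{-8}+17\cdot10^{-4}<\frac1{200}.$$

This contradicts (7). Every equilibrium is thus riskless and, by Lemma 1, Pareto optimal. ∎

### The case of two individuals

With two individuals, no bound on intensity is needed. We use the theorem of Lemke and Howson (1964) that non-degenerate bimatrix games, which are dense among games of a given size, have a finite, odd number of equilibria.

**Theorem 3.** *Let $n=2$, let Assumption 2 hold, and suppose that the induced game is defined on all of $X$. Then every mixed equilibrium with finite support is riskless and Pareto optimal.*

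*Proof.* If not, there are finite sets $S_1,S_2$ such that $U$ is not constant on $S_1\times S_2$ and the game restricted to these sets has an equilibrium $(\sigma_1,\sigma_2)$ with full support. Choose them with $|S_1|+|S_2|$ minimal, and work in the restricted game.

The function

$$\psi(t)=t-\max_{a\in S_1}V_1\Big(a,\max_{b\in S_2}V_2(b,t)\Big)$$

is continuous. At each point it equals one of the finitely many functions $\psi_{a,b}$ from Lemma 1, each of which is strictly increasing and has a zero. So $\psi$ is strictly increasing and has exactly one zero. There is thus exactly one $u^*$ with

$$u_i^*=\max_{a\in S_i}V_i(a,u^*_{-i}),\qquad i=1,2.$$

Let $S_i^*$ be the sets of maximizers. Then $U=u^*$ on $S_1^*\times S_2^*$. By Lemma 1, against any action in $S^*_{-i}$, an action outside $S_i^*$ gives $i$ strictly less than $u_i^*$.

If $S_2^*=S_2$, the indifference of individual 1 forces $S_1^*=S_1$, and $U$ is constant. Hence $S_2^*\ne S_2$, and likewise $S_1^*\ne S_1$.

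By minimality, an equilibrium without full support is riskless. By the sign property in Lemma 1, its utilities solve the equations that define $u^*$, and its support lies in $S_1^*\times S_2^*$.

The vector $\sigma_1$ solves $|S_2|$ linear equations: its entries sum to one, and individual 2 is indifferent among all her actions. If the solution were not unique, a line of solutions would meet the boundary of the simplex at some $\sigma_1'$. Then $(\sigma_1',\sigma_2)$ would be an equilibrium without full support, which is impossible because $S_2\ne S_2^*$. So the solution is unique, and $|S_1|\le|S_2|$. By symmetry, both linear systems are square and non-singular. Every nearby game therefore has exactly one equilibrium with full support.

Choose $a_i^*\in S_i^*$, and add $\varepsilon>0$ to the payoff of $i$ whenever she plays $a_i^*$. Then change all payoffs by less than $\varepsilon/2$ to obtain a non-degenerate game. As $\varepsilon\to0$, its equilibria without full support can accumulate only at equilibria of the unperturbed game without full support. These are supported on $S_1^*\times S_2^*$, and near them all other actions are strictly inferior. For small $\varepsilon$, every perturbed equilibrium without full support is therefore supported on $S_1^*\times S_2^*$, where $a_1^*$ and $a_2^*$ are strictly dominant. It must be $(a_1^*,a_2^*)$, and this profile is indeed an equilibrium.

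The perturbed game thus has exactly two equilibria, a contradiction. Pareto optimality follows from Lemma 1. ∎

### A stronger condition

Intensity limits the total weight that an individual puts on others, but it allows this weight to shift from one person to another as actions and utilities change. A suitable fixed bound for each pair of individuals restores optimality.

**Proposition 3.** *Suppose that $|\partial V_i/\partial u_j|\le m_{ij}$ everywhere, where the non-negative matrix $M=(m_{ij})$ has spectral radius less than one. Then every mixed equilibrium is riskless and Pareto optimal.*

*Proof.* The vector $h=\sum_{k\ge0}M^k\mathbf 1$ is positive, and $Mh=h-\mathbf 1$. Measuring $u_i$ in units of $h_i$ makes the intensity less than one. So the induced game exists, and Lemma 1 applies.

Let $s_j$ be the standard deviation of $U_j(Y)$, in the original units. Fix $i$, and obtain $Y'$ from $Y$ by redrawing independently all coordinates except the $i$th. Then

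$$\mathbb E\big(U_j(Y)-U_j(Y')\big)^2=2\,\mathbb E\operatorname{Var}\big(U_j(Y)\mid Y_i\big)\le2s_j^2,$$

with equality for $j=i$, by (2). Also, $|U_i(Y)-U_i(Y')|\le\sum_jm_{ij}|U_j(Y)-U_j(Y')|$. Minkowski's inequality gives $s\le Ms$. Hence $s\le M^ks$ for all $k$, and $s=0$. By continuity, $U=v$ on $S$. ∎

## 3 Examples

The first example shows that Theorem 3 stops at two individuals. The second makes Proposition 1 explicit.

**Example 1** (A circle of spite). Three individuals, indexed modulo 3, choose $x_i\in\{0,1\}$ and have utilities

$$V_i(x_i,u_{-i})=x_i\,(1-3u_{i-1}).$$

The proper principal minors of $\mathrm{Id}-J_x$ equal one, and its determinant is $1+27x_1x_2x_3$. So Assumption 2 holds and, since $V_x$ is affine, the induced game exists.

Action $0$ yields zero. Action $1$ yields $1$ if $x_{i-1}=0$, yields $-2$ if $x_{i-1}=1$ and $x_{i-2}=0$, and yields $1/4$ if everyone chooses $1$. The profile $\mathbf 1$ is thus an equilibrium that gives everyone $1/4$.

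If each of the others chooses $1$ with probability $2/3$, action $1$ yields

$$\frac13-2\cdot\frac29+\frac14\cdot\frac49=0 .$$

These probabilities therefore form a mixed equilibrium at which everyone is strictly worse off.

**Example 2** (Twenty-seven individuals). Consider the partition of $\{0,1\}^3$ into the cells

$$000,\qquad111,\qquad01\star,\qquad\star01,\qquad1\star0,$$

where $\star$ marks a free coordinate. It appears, up to relabeling, in Köhler-Schindler and Steif (2024, Example 2.4). Each coordinate is fixed with probability $3/4$. Label the cells $01\star$ and $\star01$ with $1$ and the other cells with $0$, so that each label has probability one half.

Given a partition of $\{0,1\}^m$ with equally likely labels, construct one of $\{0,1\}^{3m}$ as follows. Divide the coordinates into three blocks. The labels of the three blocks form a point of $\{0,1\}^3$, which lies in one of the five cells above. For each coordinate that this cell fixes, confine the corresponding block to its own cell. Leave the remaining block, if any, free. The resulting subcube inherits the label of the cell in $\{0,1\}^3$.

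The new labels are again equally likely. By (P1), whether a block is confined depends only on the other two blocks, and this has probability $3/4$. By induction, we obtain a partition of $\{0,1\}^{3^k}$ with revealment $(3/4)^k$, in which every cell fixes at least $2^k$ coordinates.

For $k=3$, split the cell of $\mathbf 1$ into points. The revealment is then at most $27/64+1/256=109/256$, and Proposition 1 applies with $g=7/8$ and $\gamma=0.9$. In this society of twenty-seven, every pure equilibrium gives everyone her maximal utility, one. Tossing coins is also an equilibrium, and it gives everyone at most

$$\frac18+\frac78\cdot\frac{109}{256}=\frac{1019}{2048}<\frac12 .$$

## 4 Open problems

The bounds in Corollary 1 differ by a factor of order $\sqrt{\log n}$. The same factor separates the upper and lower bounds of Benjamini, Schramm and Wilson for algorithms that never err. By Proposition 1, non-trivial subcube partitions of revealment $O(n^{-1/2})$ would remove it here.

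Theorem 1 places no restriction on the sign of affection, and its utility functions are not concave in own action. Theorem 2 applies, in particular, to societies with sympathy alone, in which every $V_i$ is non-decreasing in the utilities of others. Whether such a society can have an inefficient mixed equilibrium at some intensity below one is not settled here.
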